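# On the Limits of Bayesian Averaging as a Defence against Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Neural Networks (BNNs) have been proposed as classifiers that resist adversarial attacks without adversarial training. When they fail, one can always blame the prior, the architecture or the approximate inference. We prove limits that hold for exact inference with *every* prior and architecture. Consider noiseless data on $k$ prototypes at mutual distance at least one, where the nearest-neighbour rule is robust at every radius below $1/2$. Let $b$ be the number of samples per prototype times the inverse temperature. We exhibit random tasks on which every posterior predictive can be pushed close to chance level, or below it, on about a quarter of the test points. This takes $\ell_\infty$ perturbations of size $e^{O(b)}/\sqrt d$ in dimension $d$, or Euclidean perturbations of size $O(\sqrt{b/\log k})$. Matching priors show that the best radius a Bayesian classifier can guarantee is $\Theta(d^{-1/2})$ in $\ell_\infty$, for fixed $b$, and $\Theta(\min\{1,\sqrt{b/d}\})$ in $\ell_2$. Finally, when the two classes are at distance one, confident prediction at $\ell_\infty$ radius $0.3$ takes $\tilde\Theta(k^2)$ samples under the best prior, against $O(k)$ for nearest neighbours.

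## I. Introduction

Small input perturbations can change the predictions of accurate neural networks [1]. It has long been hoped that averaging over a Bayesian posterior removes this weakness [2], [3]. Bortolussi et al. [4] identified a mechanism for it. When the data lie in a linear subspace, the expected gradient of an infinitely wide BNN has no component orthogonal to that subspace. They left open whether the protection extends to arbitrary attacks, and suggested that better inference might produce intrinsically robust models. Feng et al. [5] subsequently broke a range of BNNs experimentally, including ones trained with Hamiltonian Monte Carlo.

Neither kind of evidence settles the underlying question, because each concerns particular priors. We ask how much robustness Bayesian inference can provide *under the best possible prior*. The designer may choose any width, depth, activation and likelihood, knows the attacker's norm and budget, and computes the posterior exactly.

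Our answer has four parts.

- With a bounded number of samples per prototype, every Bayesian classifier is vulnerable at $\ell_\infty$ radius $O(d^{-1/2})$ (Theorem 1).
- On random binary inputs with random labels, every Bayesian classifier is vulnerable at Euclidean radius $O(\sqrt{b/\log k})$ (Theorem 2).
- At a constant $\ell_\infty$ radius, every untempered Bayesian classifier needs quadratically more data than nearest neighbours to predict confidently (Theorem 3).
- Explicit priors attain the first two limits in terms of the dimension, and the third up to a logarithm (Theorem 4).

Section II fixes the setting. Sections III–V prove the three limits, Section VI constructs the matching priors, and Section VII discusses their scope.

### A. Related Work

The robustness of Bayesian models has been studied for given priors, through gradient identities [3], [4], certificates [6], experiments on the prior's Lipschitz constant [7], and behaviour under covariate shift [8]. We know of no earlier bound on the adversarial radius that holds for all priors on tasks that another learner solves easily.

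The closest analogues are the $d^{-1/2}$ barriers for randomised smoothing in $\ell_\infty$ [9], [10]. These concern averaging over input noise, whereas a posterior averages over arbitrary classifiers in a data-dependent way. Other lower bounds apply to all learners [11] or restrict the size of the model [12], [13]. Ours allow unlimited capacity and arise from the form of Bayes' rule. The prototype model follows work on long-tailed data and memorisation [14]–[16].

Several ingredients are borrowed. Hiding one large coordinate among many small ones is familiar from $\ell_\infty$ sketching [17] and from [18]. Our first-disagreement coupling is a variant of min-hashing [19]. The use of the noise operator follows lower bounds for locality-sensitive hashing [20], and Theorem 3 uses a direct-sum argument in the style of [17]. Posterior sampling is known to be stable for bounded log-likelihoods [21], while Lemma 2 obtains stability from robustness itself. Our priors adapt the cosine window of [22] and the random balls of [23].

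## II. Background

### A. Bayesian Neural Networks

**Definition 1.** A *Bayesian classifier* consists of a prior $p$ on a standard Borel space of parameters $w$ and a measurable function $q(x,w)\in(0,1)$, the probability of label $+$ at input $x$. We write $q_+=q$ and $q_-=1-q$.

This covers BNNs of any architecture, their Gaussian process limits, and hierarchical priors. The classifier may depend on every parameter of the problem, but not on the realised training data.

A *task* is a list of $k$ labelled prototypes $(x_j,y_j)$. It is *separated* if $\|x_j-x_l\|\ge1$ for all $j\ne l$, and *class-separated* if this holds whenever $y_j\neq y_l$. Training and test points are uniform on the list. The dataset $D_N$ consists of $N$ independent draws and contains prototype $j$ exactly $n_j$ times. At inverse temperature $\beta\ge1$, put $t_j=\beta n_j$ and

$$p(dw\mid D_N)\propto\prod_j q_{y_j}(x_j,w)^{t_j}\,p(dw),\qquad p(y\mid x,D_N)=\int q_y(x,w)\,p(dw\mid D_N).$$

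Ordinary Bayesian inference is $\beta=1$, and $\beta>1$ gives cold posteriors [24]. Throughout,

$$b=\max\{1,\beta N/k\}.$$

### B. Adversarial Attacks for Bayesian Neural Networks

At attack radius $\varepsilon$, the *robust confidence* at prototype $j$ and the *robust test error at margin* $\gamma$ are

$$R_j=\inf_{\|x-x_j\|\le\varepsilon}p(y_j\mid x,D_N),\qquad \mathrm{err}_\gamma=\frac1k\,\#\{j:R_j<\tfrac12+\gamma\}.$$

On a class-separated task with $\varepsilon<1/2$, the nearest-neighbour rule is correct on the whole ball around every observed prototype. Its expected robust error is therefore at most $e^{-N/k}$.

We fix $\gamma\in(0,1/2)$ and $\delta\in(0,1/4)$. Constants $C,C',c>0$ depend only on these two numbers, so it suffices to prove each statement with a fixed multiple of $\delta$ in place of $\delta$. We write $\lambda(f)$ for $\int f\,d\lambda$. The counts are independent of the task, and Markov's inequality gives

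$$P(t_j>\bar t)\le\delta,\qquad \bar t:=b/\delta. \tag{1}$$

## III. $\ell_\infty$ Attacks on Bayesian Classifiers

We will show that any prior induces a random ordering of the input space, and that robustness would require this ordering to distinguish two nearby cubes. We first show that no ordering can do so.

### A. A Property of Ordered Grids

Let $\zeta$ be uniform on $\{0,\dots,2L-1\}^d$. Obtain $\zeta'$ by adding $L$, modulo $2L$, to an independent uniformly chosen coordinate $i$. The pair $(\zeta,\zeta')$ is exchangeable. Let $\mu_\zeta$ be the uniform measure on the cube $\zeta+\{0,1\}^d$.

**Lemma 1.** Fix any total order on $\{0,\dots,2L\}^d$, and let $\Delta=\max_I|\mu_\zeta(I)-\mu_{\zeta'}(I)|$, where $I$ ranges over intervals of the order. Then $E\Delta\le40L/\sqrt d$.

*Proof.* On a fixed cube, let $\chi_i=\pm1$ indicate the upper and lower faces in direction $i$. A subset $S$ of measure $\alpha$ satisfies the level-one inequality [25]

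$$\sum_i\mu_\zeta(\chi_i1_S)^2\le2\alpha^2\ln(1/\alpha). \tag{2}$$

Indeed, for a unit vector $a$ we have $\mu_\zeta(e^{s\,a\cdot\chi})\le e^{s^2/2}$. Jensen's inequality gives $s\,\mu_\zeta(a\cdot\chi\mid S)\le\ln(1/\alpha)+s^2/2$, and we optimise over $s$ and $a$.

Let $D_i(\zeta)$ be the maximum of $|\mu_\zeta(\chi_i1_S)|$ over initial segments $S$. For $r=1,\dots,d$, cut the ordered cube into $2^r$ consecutive blocks of equal size. A proper initial segment is a disjoint union of blocks, at most one for each $r$. By (2) and the triangle inequality,

$$\Big(\sum_iD_i(\zeta)^2\Big)^{1/2}\le\sum_{r\ge1}\big(2^r\cdot2\cdot4^{-r}\,r\ln2\big)^{1/2}\le5.$$

Hence $ED_i(\zeta)\le5/\sqrt d$.

The cubes at $\zeta$ and $\zeta+e_i$ share a face. The uniform measure on that face equals both $(1+\chi_i)\mu_\zeta$ and $(1-\chi_i)\mu_{\zeta+e_i}$. The masses that the two cubes give to an initial segment thus differ by at most $D_i(\zeta)+D_i(\zeta+e_i)$.

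An interval is a difference of two initial segments. Therefore $\Delta$ is at most four times the sum of $D_i$ over the $2L$ points of the line through $\zeta$ in direction $i$. Taking expectations proves the claim. ∎

### B. The Dimension Barrier

**Theorem 1.** Let $k$ be even and $C^b/\sqrt d\le\varepsilon\le1/2$. There is a random $\ell_\infty$-separated task in $\mathbb R^{d+1}$, whose law depends only on $d,k,\varepsilon$, on which every Bayesian classifier has

$$E\,\mathrm{err}_\gamma\ge\tfrac14-\delta$$

under $\ell_\infty$ attacks of radius $\varepsilon$.

*Proof.* Put $L=\lceil1/\varepsilon\rceil+1\le 3/\varepsilon$. Independently for $u=1,\dots,k/2$, draw $(\zeta,\zeta')$ and then independent points $x\sim\mu_\zeta$ and $z\sim\mu_{\zeta'}$. Include the positive prototype $(\varepsilon x,u)$ and the negative prototype $(\varepsilon z,u)$. This task is separated, and the attacker can move each prototype anywhere in its cube.

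Fix one pair and identify $(\varepsilon v,u)$ with the grid point $v$. Condition on the counts and on all other pairs, and let $\Pi$ be the posterior given those pairs. Let $s$ and $t$ be the exponents of the positive and negative prototypes. By (1), we may assume $s,t\le\bar t$ at a cost of $2\delta$ in probability. Suppressing $w$, put

$$\ell=q(x)^s(1-q(z))^t,\qquad \ell'=q(z)^s(1-q(x))^t.$$

The full posterior is $\ell\,\Pi/\Pi(\ell)$. By exchangeability, the event $H=\{\Pi(\ell)\ge\Pi(\ell')\}$ has probability at least $1/2$.

*Step 1: an order drawn from $\Pi$.* Cut $[0,1]$ into $J=\lceil1/(\gamma\delta)\rceil$ equal bins, numbered $0,\dots,J-1$. Given $w$, assign each grid point $v$ a symbol. It consists of the bin of $q(v,w)$ and an independent coin with success probability

$$\frac{q(v,w)^s}{q(v,w)^s+(1-q(v,w))^t}.$$

The denominator lies in $[2^{-\bar t},2]$. The coins of $x$ and $z$ therefore differ with probability between $(\ell+\ell')/4$ and $4^{\bar t}(\ell+\ell')$. If their bins differ, the larger value of $q$ is at least $1/J$ and the smaller is at most $1-1/J$, so $\ell+\ell'\ge J^{-2\bar t}$. The probability $h(w)$ that their symbols differ thus satisfies

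$$(\ell+\ell')/4\le h\le J^{2\bar t}(\ell+\ell').$$

Consequently, on $H$, the full posterior has a density $g\le K:=8J^{2\bar t}$ with respect to $h\Pi/\Pi(h)$.

Draw $w_1,w_2,\dots$ independently from $\Pi$, with fresh coins each time. Every grid point receives an infinite string of symbols. Order the points lexicographically by their strings, comparing bins before coins and breaking ties by a fixed rule. This order is independent of $(\zeta,\zeta',x,z)$, so Lemma 1 gives $E\Delta\le120\,C^{-b}$.

*Step 2: the first disagreement.* Let $\tau$ be the first position at which the strings of $x$ and $z$ differ. Let $A$ be the set of grid points sharing their first $\tau-1$ symbols. Write $E'$ and $P'$ for conditioning on $(\zeta,\zeta',x,z)$. As in rejection sampling, under $P'$ the parameter $w_\tau$ has law $h\Pi/\Pi(h)$ and is independent of $A$. Hence

$$E'\big[g(w_\tau)\,1_A(v)\,q(v,w_\tau)\big]=P'(v\in A)\,p(+\mid v,D_N). \tag{3}$$

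The set $A$ is an interval. So is the subset of $A$ whose bin at position $\tau$ is at least $a$, for each $a$. The indicators of these subsets, summed over $a=1,\dots,J-1$ and divided by $J$, approximate $1_A\,q(\cdot,w_\tau)$ from below within $1/J$. Therefore

$$\mu_\zeta\big(1_A\,q(\cdot,w_\tau)\big)-\mu_{\zeta'}\big(1_A\,q(\cdot,w_\tau)\big)\le\Delta+1/J. \tag{4}$$

Put $\pi=E'\mu_\zeta(A)$, so that $E'\mu_{\zeta'}(A)\le\pi+E'\Delta$. Suppose that $H$ holds and both prototypes have robust confidence at least $1/2+\gamma$. Then $p(+\mid\cdot,D_N)$ is at least $1/2+\gamma$ on the first cube and at most $1/2-\gamma$ on the second. Multiply (4) by $g(w_\tau)$, apply $E'$, and use (3) and $E'g(w_\tau)=1$. This gives

$$2\gamma\pi\le\gamma\delta+(K+1)\,E'\Delta. \tag{5}$$

*Step 3: $\pi$ is rarely small.* Condition on the strings and on $\zeta,\zeta',x$. The sets of points sharing a prefix of given length with $x$ are nested intervals. If $\mu_\zeta(A)\le2\delta$, then $z$ lies in the largest of them whose $\mu_\zeta$-mass is at most $2\delta$. Since $z\sim\mu_{\zeta'}$,

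$$P(\mu_\zeta(A)\le2\delta)\le2\delta+E\Delta.$$

When $\pi\le\delta$, this event has $P'$-probability at least $1/2$. Thus $P(\pi\le\delta)\le4\delta+2E\Delta$.

By (5) and Markov's inequality, the probability that $H$ holds and both prototypes are robust is at most

$$4\delta+\Big(2+\frac{K+1}{\gamma\delta}\Big)E\Delta.$$

This is at most $5\delta$ for large $C$, because $K=e^{O(b)}$. Each pair therefore contains a failing prototype with probability at least $1/2-7\delta$. ∎

The same task is separated in $\ell_p$, where its cubes have diameter $\varepsilon d^{1/p}$. It therefore also gives a barrier at radius $C^bd^{1/p-1/2}$ for every $p>2$.

## IV. Euclidean Attacks on Bayesian Classifiers

In Euclidean space the obstruction involves many prototypes at once. It rests on the fact that samples from a robust posterior reveal little about the exact position of a training point.

### A. A Stability Property of Robust Posteriors

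Fix the counts and all prototypes but one, and let $\Pi$ be the posterior given the fixed prototypes. Suppose the remaining one has label $y$ and exponent $t\le\bar t$. Placing it at $v$ gives the posterior

$$\Pi_v=q_y(v,\cdot)^t\,\Pi/Z(v),\qquad Z(v)=\Pi\big(q_y(v,\cdot)^t\big).$$

**Lemma 2.** Let $\lambda$ be a finitely supported probability measure on inputs, and put $\bar\Pi=\int\Pi_v\,\lambda(dv)$.

(i) If $\Pi_v(q_y(x,\cdot))\ge1/2$, then $Z(v)\le2^{\bar t}Z(x)$.

(ii) If $Z(v)\le2^{\bar t}Z(x)$ for all $v$ in a set $G$, then

$$\frac{d\Pi_x}{d\bar\Pi}(w)\le\Big(\frac{2}{\lambda(1_G\,q_y(\cdot,w))}\Big)^{\bar t}.$$

*Proof.* Since $q_y\le1$, we have $Z(x)\ge Z(v)\,\Pi_v(q_y(x,\cdot)^{\bar t})$, and Jensen's inequality gives (i). For (ii), we have $d\Pi_x/d\Pi\le1/Z(x)$, whereas

$$\frac{d\bar\Pi}{d\Pi}(w)\ge\frac{\lambda(1_G\,q_y(\cdot,w)^{\bar t})}{2^{\bar t}Z(x)}\ge\frac{\lambda(1_G\,q_y(\cdot,w))^{\bar t}}{2^{\bar t}Z(x)}.\qquad∎$$

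### B. Random Prototypes

**Theorem 2.** Let $C\sqrt{b/\ln k}\le\varepsilon\le1/2$ and $d\ge m:=\lceil24\ln k\rceil$. Draw $k$ independent uniform prototypes from $\{\pm m^{-1/2}\}^m\subset\mathbb R^d$, with independent fair labels. The task is $\ell_2$-separated with probability at least $1-1/k$, and every Bayesian classifier has

$$E\,\mathrm{err}_\gamma\ge\tfrac14-\delta$$

under $\ell_2$ attacks of radius $\varepsilon$.

At the smallest such radius, the attacker flips only $O(b)$ coordinates.

*Proof.* By Hoeffding's inequality, two prototypes have inner product above $1/2$ with probability at most $e^{-m/8}\le k^{-3}$. This proves the separation claim.

Let $\mu$ be uniform on the cube. Norms and inner products of functions refer to $L^2(\mu)$. Let $\mu_\zeta$ now denote the law obtained from $\zeta$ by flipping each coordinate independently with probability $\eta=\delta\varepsilon^2/16$, and put $Tf(\zeta)=\mu_\zeta(f)$.

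Let $\mathsf P$ be the orthogonal projection onto the space $\mathcal V$ of polynomials of degree at most $m/1000$. The operator $T$ multiplies multilinear monomials of degree $r$ by $(1-2\eta)^r$. Together with the entropy bound for binomial sums, this gives

$$\|T-\mathsf PT\|\le\kappa:=e^{-\eta m/500}\le e^{-0.003\,\delta C^2b},\qquad \dim\mathcal V\le e^{0.008m}\le\sqrt k. \tag{6}$$

The hypothesis also gives $k\ge e^{C^2b}$.

We use the following uniform convergence bound. Unions of $r$ sets $\{u>0\}$, with $u$ in a function space of dimension $n$, form a class of VC dimension $O_r(n)$. For $k$ i.i.d. points, the expected largest deviation between empirical and true probabilities over this class is $O_r(\sqrt{n/k})$ [26, Section 8.3].

Draw $\zeta_j\sim\mu_{x_j}$ independently for every prototype. Choose an independent uniform index $j$, and write $(x,\zeta,y,t)$ for its variables. Let $\mathcal F$ consist of $j$, the counts, the other labelled prototypes, $\zeta$ and $y$. Given $\mathcal F$, we have $x\sim\mu_\zeta$.

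Let $G$ be the set of cube points $v$ with $\|v-\zeta\|\le\varepsilon/2$ such that prototype $j$, if placed at $v$, would have $R_j\ge1/2+\gamma$. Both $G$ and $g=\mu_\zeta(G)$ are determined by $\mathcal F$. Since $E\|x-\zeta\|^2=4\eta$, Markov's inequality gives

$$P(R_j\ge\tfrac12+\gamma)\le Eg+\delta. \tag{7}$$

*Step 1: a finite ensemble.* Draw $S=\lceil2/(\gamma\delta)^2\rceil$ independent posterior samples $w_1,\dots,w_S$. For $I\subseteq\{1,\dots,S\}$ and either label $y'$, define

$$V_{I,y'}(v)=1\Big\{\sum_{s\in I}q_{y'}(v,w_s)>S/2\Big\}.$$

Note that $V_{I,+}+V_{I',-}\le1$ for all $I,I'$. Call $w$ *active* if $\mu_\zeta(1_G\,q_y(\cdot,w))\ge\sigma:=\gamma\delta^2/4$, and let $I^*$ index the active samples.

Fix $\mathcal F$ and $x\in G$. For $v\in G$, the average of the $S$ numbers $q_y(v,w_s)$ has mean at least $1/2+\gamma$. By Chebyshev's inequality, it exceeds $1/2+\gamma/2$ except with probability $\delta^2/2$. The part of $G$ on which the inactive samples contribute $\gamma/2$ or more to this average has $\mu_\zeta$-mass at most $2\sigma/\gamma=\delta^2/2$. So the part of $G$ where $V_{I^*,y}=0$ has expected mass at most $\delta^2$, and

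$$P\big(x\in G,\ TV_{I^*,y}(\zeta)<g-\delta\big)\le\delta. \tag{8}$$

*Step 2: only low degrees matter.* Put $u_{I,\pm}=\mathsf PTV_{I,\pm}$. Let $B_I$ be the set on which $|TV_{I,y'}-u_{I,y'}|>\delta$ for some label $y'$. By (6), $\mu(B_I)\le2\kappa^2/\delta^2$. We claim that

$$P(x\in G,\ t\le\bar t,\ \zeta\in B_{I^*})\le\delta. \tag{9}$$

Fix a deterministic $I$ and put $\Theta=(w_s)_{s\in I}$, which determines $B_I$. Let $H_I$ be the event that $x\in G$, $t\le\bar t$, and all samples in $\Theta$ are active. Let $\nu$ be the conditional density of $x$ given $\Theta$ alone, with respect to $\mu$. Given $x$, the point $\zeta$ is independent of $\Theta$. Hence

$$P\big(\nu(x)\le1/\kappa,\ \zeta\in B_I\big)\le E\mu(B_I)/\kappa\le2\kappa/\delta^2. \tag{10}$$

For larger values of $\nu$ we use stability. Any two points of $G$ are within $\varepsilon$ of each other, so Lemma 2(i) verifies the hypothesis of Lemma 2(ii) for every $x\in G$. Given $\mathcal F$, the law of $(x,\Theta)$ restricted to $H_I$ is therefore at most

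$$\Lambda\,\mu_\zeta\otimes\bar\Pi^{\otimes I},\qquad \Lambda=(2/\sigma)^{\bar tS}=e^{O(b)}.$$

Let $r_\Theta(\zeta)$ be the density, with respect to the law $P_\Theta$ of $\Theta$, of the absolutely continuous part of $E[\bar\Pi^{\otimes I}\mid\zeta]$. Then $E\mu(r_\Theta)\le1$. With respect to $P_\Theta(d\Theta)\,\mu(d\zeta)\,\mu_\zeta(dx)$, the law of $(\Theta,\zeta,x)$ restricted to $H_I$ has density at most

$$\min\{\nu(x),\Lambda r_\Theta(\zeta)\}\le\sqrt{\Lambda\,\nu(x)\,r_\Theta(\zeta)}.$$

With $F=\sqrt\nu\,1\{\nu>1/\kappa\}$, the Cauchy–Schwarz inequality gives

$$P\big(H_I,\ \nu(x)>1/\kappa\big)\le\sqrt\Lambda\,E\langle TF,\sqrt{r_\Theta}\rangle\le\big(\Lambda\,E\|TF\|^2\big)^{1/2}. \tag{11}$$

We have $\|F\|\le1$ and $\mu(F)\le\sqrt\kappa$. For a unit vector $u\in\mathcal V$, the set $A_u=\{|u|>\kappa^{-1/4}\}$ has $\mu(A_u)\le\sqrt\kappa$, and splitting along it gives

$$\langle F,u\rangle\le P(x\in A_u\mid\Theta)^{1/2}+\kappa^{1/4}.$$

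Because $j$ is uniform and independent, the law of $x$ given $\Theta$ is the conditional expectation of the empirical measure of the prototypes. Uniform convergence therefore yields

$$E\sup_uP(x\in A_u\mid\Theta)\le\sqrt\kappa+O(k^{-1/4}).$$

It follows that $E\|TF\|^2\le\kappa^2+E\|\mathsf PF\|^2\le5\sqrt\kappa+C'k^{-1/4}$. Summing (10) and (11) over the $2^S$ choices of $I$ proves (9) for large $C$.

*Step 3: low degrees cannot fit random labels.* Define

$$U_\pm=\bigcup_I\{u_{I,\pm}>\tfrac12+\delta\}.$$

Since $TV_{I,+}+TV_{I',-}\le1$, the intersection $U_+\cap U_-$ lies in $\bigcup_IB_I$. Thus $\mu(U_+)+\mu(U_-)\le1+\delta$ for large $C$. The pairs $(\zeta_j,y_j)$ are i.i.d. and uniform. Uniform convergence for these pairs, in a function space of dimension $2\dim\mathcal V$, gives $P(\zeta\in U_y)\le1/2+\delta$.

Outside the exceptional events in (1), (8) and (9), the conditions $x\in G$ and $g>1/2+3\delta$ imply $\zeta\in U_y$. Hence

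$$E\big[g\,1\{g>\tfrac12+3\delta\}\big]\le\tfrac12+4\delta.$$

Finally, $g\le\frac12+3\delta+\frac12\,g\,1\{g>\frac12+3\delta\}$. So $Eg\le3/4+5\delta$, and (7) completes the proof. ∎

## V. The Large-Sample Regime

Theorems 1 and 2 apply while $b$ is at most logarithmic. At a constant radius, an obstruction to confident prediction persists even after each prototype has been seen polynomially many times.

**Theorem 3.** Let $k=2n$ and $b\le ck$. There is a random $\ell_\infty$ class-separated task in $[-1,1]^{2n^2}$ on which, at $\ell_\infty$ radius $0.3$, every Bayesian classifier has

$$E\,\frac1k\sum_jR_j\le\tfrac34+\delta.$$

For $\beta=1$ and large $k$, exceeding this confidence therefore requires $N>ck^2$.

*Proof.* Let $u(s)$, $s\in\mathbb Z_{400}$, be consecutive equally spaced points on the boundary of $[-0.55,0.55]^2$. Then $u(s+200)=-u(s)$, and consecutive points are within $0.011$ of each other.

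Arrange the coordinates in an $n\times n$ array of two-dimensional cells. Independently for each cell $e$, draw a uniform $\omega_e\in\mathbb Z_{400}$, and add three independent fair bits to it to obtain $a_e$, $a'_e$ and $v_e$ respectively. The state $\xi_e=(\omega_e,a_e,a'_e,v_e)$ is uniform on $3200$ values. Any two states are connected by a sequence of changes to single components.

For each row $j$, include a positive prototype equal to $u(a_e)$ on the cells of that row and zero elsewhere. For each column $l$, include a negative prototype equal to $-u(a'_e)$ on that column and zero elsewhere. These two prototypes differ by more than one in cell $(j,l)$.

For $e=(j,l)$, define attack points $z_e^\pm$ as follows. They equal $\pm u(v_e)$ in cell $e$, $u(v_{e'})/2$ in the other cells $e'$ of row $j$, $-u(v_{e'})/2$ in the other cells of column $l$, and zero elsewhere. Then $z_e^+$ is within $0.3$ of prototype $j$, and $z_e^-$ is within $0.3$ of prototype $l$.

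*Step 1: stability flags.* Draw one posterior sample $w$. For a prototype $j$ at position $x$, let $\lambda$ be the law obtained by resampling its own bits. Its support lies in the attack ball. With $\bar\Pi$ as in Lemma 2, define the flag

$$\phi_j=1\Big\{\frac{d\Pi_x}{d\bar\Pi}(w)\le\Lambda\Big\},\qquad\Lambda=(2/\delta^2)^{\bar t}.$$

Take $G=\{x':Z(x')\le Z(x)\}$. Since $x$ has conditional law $\lambda$, we have $P(\lambda(G)<\delta)\le\delta$. The variable $\lambda(q_{y_j}(\cdot,w)\mid G)\in[0,1]$ has posterior mean at least $R_j$, so it is at least $\delta$ with posterior probability at least $R_j-\delta$. Lemma 2(ii) and (1) give

$$E\phi_j\ge ER_j-3\delta. \tag{12}$$

Let $\phi$ be the vector of all $2n$ flags. Its entropy is at most $2n\ln2$.

*Step 2: a typical cell is hidden.* For $e=(j,l)$, let $Q^e_s$ be the law of $(w,(v_{e'})_{e'\neq e})$ given $\xi_e=s$, restricted to the event $\phi_j=\phi_l=1$. We claim that

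$$\frac1{n^2}\sum_e\max_{s,s'}\|Q_s^e-Q_{s'}^e\|_1\le C'\sqrt{\frac{\ln\Lambda+3}{n}}. \tag{13}$$

The *bias* of a two-valued variable is the absolute difference of its two probabilities. By subadditivity of entropy and Pinsker's inequality, the squared biases of a vector of bits sum to at most twice its relative entropy from the uniform law. We treat the components of the state in turn.

Changing $v_e$ alone does not change $Q^e_s$.

Given $(a,a',v)$, the $\omega_e$ are independent, and each is either determined or uniform on two values. They are also independent of $w$. Hence $I(\omega;w,\phi\mid a,a',v)\le2n\ln2$. Given $(a,a',v,w,\phi)$, the squared biases of the two-valued $\omega_e$ thus have expected sum at most $4n\ln2$.

For row $a_j$ of $a$, condition on $\mathcal C_j=(\omega,a',v,a_1,\dots,a_{j-1})$. By the definition of the flag, the law of $(a_j,w)$ restricted to $\phi_j=1$ is at most $\Lambda$ times the product of the unrestricted marginals. This holds given the counts and all other rows, and survives averaging over them. Given $(\mathcal C_j,w)$ and $\phi_j=1$, the density of $a_j$ is therefore at most $\Lambda/P(\phi_j=1\mid\mathcal C_j,w)$. Consequently

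$$E\Big[\phi_j\,\mathrm{KL}\big(\mathrm{law}(a_j\mid\mathcal C_j,w,\phi)\,\big\|\,\mathrm{unif}\big)\Big]\le\ln\Lambda+1+I(a_j;\phi\mid\mathcal C_j,w).$$

By the chain rule, the last terms sum over $j$ to at most $2n\ln2$. The corresponding squared biases of the $a_e$, weighted by their row flags, have expected sum at most $2n(\ln\Lambda+3)$. The same argument applies to the columns and $a'$.

In each case, the conditioning includes $w$, $\phi$, $v$ and the other three components of $\xi_e$. So if $s$ and $s'$ differ in one component, $\|Q_s^e-Q_{s'}^e\|_1$ is at most $3200$ times the expectation of $\phi_j\phi_l$ times that component's bias. Summing along paths between states and applying Cauchy–Schwarz over the cells proves (13). Its right side is at most $\delta$ when $c$ is small.

*Step 3: the attack.* Adding $200$ to every component of $\xi_e$ exchanges $z_e^+$ and $z_e^-$. By (13), on average over $e=(j,l)$,

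$$2-ER_j-ER_l\ \ge\ E\big[\phi_j\phi_l\big(q_-(z_e^+,w)+q_+(z_e^-,w)\big)\big]\ \ge\ E[\phi_j\phi_l]-\delta.$$

By (12), $E[\phi_j\phi_l]\ge ER_j+ER_l-1-6\delta$. Rearranging gives $\frac4k\sum_jER_j\le3+7\delta$. ∎

## VI. Priors that Attain the Limits

**Theorem 4.** Let $N\ge k$. There are Bayesian classifiers with the following guarantees.

(i) On every $\ell_\infty$-separated task in $\mathbb R^d$, at radius $c/\sqrt d$, every prototype with $n_j\ge N/(2k)$ has $R_j\ge1-\delta$.

(ii) The same holds in $\ell_2$ at radius $c\min\{1,\sqrt{b/d}\}$.

(iii) On every $\ell_\infty$ class-separated task in $[-1,1]^d$, at radius $0.3$, we have $E\frac1k\sum_jR_j\ge1-\delta$ whenever $N\ge Ck^2\ln(2d)$.

*Proof.* (i) Put $a=1/2$, $\psi(s)=\sqrt{2/a}\,\cos(\pi s/a)\,1\{|s|\le a/2\}$ and $\Psi=\psi^{\otimes d}$. Let $f$ be the centred Gaussian process with covariance

$$K(x,x')=\langle\Psi(\cdot-x),\Psi(\cdot-x')\rangle_{L^2(\mathbb R^d)}.$$

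It is the infinite-width limit of a one-hidden-layer cosine network [27]. Give the label $\operatorname{sign}f(x)$ probability $1-\delta$.

We have $\|\Psi\|_2=1$ and $\|\partial_v\Psi\|_2=\pi\|v\|_2/a$. The signs of $f(x)$ and $f(x_j)$ therefore differ with probability

$$\pi^{-1}\arccos K(x,x_j)\le\|x-x_j\|_2/a\le2\varepsilon\sqrt d.$$

By symmetry, this event is independent of $\operatorname{sign}f(x_j)$. Moreover, $K$ vanishes at distances of at least $1/2$, so $(f(x),f(x_j))$ is independent of the values at the other prototypes. The posterior probability of the correct sign at $x_j$ is at least $1-\delta$. Hence $R_j\ge1-2\delta-2\varepsilon\sqrt d$.

(ii) Put $B=\min\{b,d\}$. If $B$ is below a suitable constant, use the construction of (i) with $a=1/(2\sqrt d)$.

Otherwise, let the prior be a Poisson process of centres with independent fair labels, with on average $\delta$ centres in a ball of radius $1/4$. Put $h=\delta B/4$ and $r=e^{-h/d}/4$. If exactly one centre lies within $1/4$ of $x$, give its label probability $1-\delta$ when it lies within $r$ of $x$, and $1-2\delta$ otherwise. In all other cases put $q=1/2$.

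Consider the event that exactly one centre lies within $1/4$ of $x_j$, that it has label $y_j$, and that it lies within $r$. Its prior probability is $\frac12\delta e^{-\delta-h}$. Since $t_j\ge b/2$, every other configuration in this ball has relative likelihood at most $(1-\delta)^{b/2}\le e^{-2h}$. The balls around different prototypes are disjoint, so the event has posterior probability at least $1-\delta$ for large $B$.

Given this event, the centre $z$ is uniform in the ball of radius $r$. Fix $x$ with $\|x-x_j\|\le\varepsilon=c\sqrt{B/d}$. Another centre lies within $1/4$ of $x$ with probability at most $\delta$. By Chebyshev's inequality, with probability at least $1-\delta$,

$$\|z-x\|^2\le r^2+\varepsilon^2+\frac{\varepsilon}{2\sqrt{\delta d}}.$$

For small $c$ this is at most $1/16$, because $1/16-r^2\ge\delta B/(64d)$. Hence $R_j\ge1-5\delta$.

(iii) Take the uniform prior on the constants $\pm1$ and the networks

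$$f(x)=\max_{j\le k}\min_{l\le k}\ s_{jl}\,\big(x^{(i_{jl})}-\tau_{jl}\big),$$

where $s_{jl}=\pm1$, $x^{(i)}$ is the $i$th coordinate, and $\tau_{jl}\in\{-1,-0.8,\dots,1\}$. There are at most $(22d)^{k^2}+2$ of these, and each is $1$-Lipschitz in $\ell_\infty$. For each pair of oppositely labelled prototypes, choose a separating coordinate and round its midpoint to the grid. This gives a network $f^*$ with $y_jf^*(x_j)\ge0.4$ for all $j$.

Give $\operatorname{sign}f(x)$ probability $1-\delta$ if $|f(x)|>0.3$, and $1-2\delta$ otherwise. A network with $y_jf(x_j)\le0.3$ on more than $\delta k$ prototypes has expected likelihood ratio at most $(1-\delta^2)^N$ against $f^*$. All such networks together thus have expected posterior mass at most $\delta$. Every other network has the correct sign throughout the attack balls of at least $(1-\delta)k$ prototypes. The expected average confidence is at least $1-4\delta$. ∎

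Fix $\beta$ and an integer ratio $N/k\ge40$. Call a radius *attainable* in $\mathbb R^d$ if, for each $k$, some Bayesian classifier has $E\,\mathrm{err}_\gamma\le1/5$ on every separated task with $k$ prototypes.

**Corollary 1.** The supremum of the attainable radii is $\Theta(d^{-1/2})$ in $\ell_\infty$, with constants depending on $b$ and $\gamma$. It is $\Theta(\min\{1,\sqrt{b/d}\})$ in $\ell_2$, with constants depending only on $\gamma$.

*Proof.* Chebyshev's inequality gives $P(n_j<N/(2k))\le4k/N\le1/10$, so Theorem 4 supplies attainable radii of these orders. Two oppositely labelled points at distance one exclude all radii of at least $1/2$. The remaining upper bounds follow from Theorem 1, and from Theorem 2 with $k=\lfloor e^{d/24}\rfloor$. ∎

## VII. Consequences and Limitations of our Results

- **Gradient cancellation does not remove the barriers.** The prototypes span at most $k$ dimensions in Theorem 1 and $O(\log k)$ dimensions in Theorem 2. For large $d$, the subspace hypothesis of [4] holds in both cases.

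- **Temperature matters even under the best prior.** By Corollary 1, the optimal Euclidean radius grows like $\sqrt\beta$ until it reaches constant order. The confidence-inducing priors of [28] depend on the training inputs, so they fall outside Definition 1.

- **The bounds concern predictive probabilities.** Theorems 1 and 2 allow any fixed $\gamma>0$, but do not exclude a correct decision with vanishing margin. Such a margin does not survive label sampling: by Pinsker's inequality, a majority of $S$ labels drawn from the predictive at an attacked point errs with probability at least $1/2-\gamma\sqrt{2S}$. Theorem 3 rules out only average confidence above $3/4$.

- **The tasks are synthetic.** They have finite support, and their number of prototypes grows with the sample size. A prior tailored to a narrow family of tasks can do better on that family. We have not optimised the constants.

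- **Departures from Bayes' rule are not covered.** These include variational approximations, empirical Bayes and adversarial training. Nor do we cover models that also place a likelihood on the inputs.

## VIII. Conclusions

With a bounded number of observations per prototype, the best Bayesian classifier loses a factor of order $\sqrt d$ in guaranteed adversarial radius against the nearest-neighbour rule, in both $\ell_\infty$ and $\ell_2$. No choice of prior or architecture removes this loss from exact inference. More data or a lower temperature does remove it, and in Euclidean space we have determined the rate. In $\ell_\infty$, the optimal trade-off between the regimes of Theorems 1 and 3 remains open.
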